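\documentclass[12pt,a4paper]{article}
\usepackage[DIV=13]{typearea}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\title{Root-$T$ Estimation of Integration Orders\\ in Fractional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
We study $N$ time series of length $T$ that follow a factor model once each has been fractionally differenced by its own unknown order. The short-run dynamics are nonparametric, with smoothness $\beta\in(1/2,2]$ at frequency zero. From a single series, an integration order can then be estimated only at the rate $T^{-\beta/(2\beta+1)}$. We show that the minimax rate in the panel is $T^{-1/2}+(NT)^{-\beta/(2\beta+1)}$. Thus each of the $N$ orders can be estimated at the parametric rate, without a model for the short-run dynamics, exactly when $N$ is at least of order $T^{1/(2\beta)}$. A three-stage estimator in closed form attains the minimax rate and is asymptotically normal above this threshold.

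\paragraph{Keywords.} Fractional integration, factor model, long memory, semiparametric estimation, minimax rate

\paragraph{JEL-Classification.} C14, C32, C38, C55

\section{Introduction}

Factor analysis of macroeconomic data starts with a decision about how to difference each series. In the tradition of \citet{SW02}, integer orders are fixed in advance, as in the transformation codes of \citet{MN16}. \citet{H20} proposes instead to estimate a fractional order for every series and to fit a factor model to the fractional differences. He reports that this often improves forecasts for US data. His orders come from a univariate estimator, and their sampling error is not analyzed. \citet{AHT26} name this error as one of the drawbacks of pre-differencing.

Estimating an integration order involves a well-known trade-off. With a correctly specified parametric model for the short-run dynamics, the rate is $T^{-1/2}$ \citep{D89}, but a wrong model generally makes the estimator inconsistent. Semiparametric estimators use only low frequencies and avoid this risk \citep{R95,SP05}. They are slower, and necessarily so: if the short-run spectrum has smoothness $\beta$ at zero, no estimator improves on $T^{-\beta/(2\beta+1)}$ \citep{GRS97}. For twice differentiable spectra this is $T^{-2/5}$.

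Multivariate work has so far stayed within this trade-off. Local Whittle estimators for vector processes gain from cross-correlation but retain a nonparametric rate \citep{L99,S07}; see \citet{BDP23} for high dimensions. Parametric rates in panels and factor models are obtained under parametric short-run dynamics \citep{RV15,EV17,E23}. \citet{C22} and \citet{AHT26} attach the memory to the factors rather than to the series. \citet{WH26} allow series-specific orders below $1/2$ and estimate the common component by dynamic principal components. Closest in spirit to our argument is \citet{Hu14}, who uses an unbalanced cointegration relation to estimate the difference between two orders at a faster rate than the orders themselves.

This paper shows that the trade-off disappears in the factor model in fractional differences of \citet{H20}. We give every series its own integration order, stationary or not, and its own nonparametric idiosyncratic spectrum. The minimax rate for each single order is
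\begin{equation}\label{rate}
\rho_{NT}=T^{-1/2}+(NT)^{-\beta/(2\beta+1)}.
\end{equation}
It is parametric as soon as $N\ge T^{1/(2\beta)}$, that is $N\ge T^{1/4}$ for twice differentiable spectra. Neither cointegration nor any equality between the orders is assumed. To our knowledge, this is the first result that gives the parametric rate for series-specific integration orders with nonparametric short-run dynamics.

The two terms in \eqref{rate} have different sources. If one series is differenced by a wrong order, its common component leaves the factor space. This is visible at all frequencies, whatever the idiosyncratic dynamics, and it determines the orders up to a common shift at the rate $T^{-1/2}$. Only the shift has to be learned from low frequencies. It is one number, and all $N$ idiosyncratic components carry information on it. Cross-sectional dependence is essential here, since a panel of independent series gives no improvement.

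Section \ref{s2} introduces the model, and section \ref{s3} constructs the estimator. Section \ref{s4} states the minimax theorem, the limit distribution and the consequences for principal components. Section \ref{s5} concludes. All proofs are in the appendix.

\section{Factor Model in Fractional Differences}\label{s2}

\subsection{The Model}

We observe $y_{i,t}$, where
\begin{equation}\label{model}
\Delta_+^{d_i}y_{i,t}=x_{i,t}=\lambda_i'f_t+\xi_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
Here $f_t$ holds $r\ge1$ factors, $\lambda_i$ the loadings, and $\xi_{i,t}$ is the idiosyncratic error. The orders $d_i\in[0,D]$ are unknown, with $D>0$ a known bound. The operator $\Delta_+^d$ is $(1-L)^d$ truncated at $t\le0$, so that integration is of type II \citep{MR99}. \citet[section 2.3]{H20} considers \eqref{model} with autoregressive factors and white noise errors.

Stack the observations over time in $T$-vectors $y_i,x_i,\xi_i$ and in the $T\times r$ matrix $F$. Let $L$ also denote the $T\times T$ lag matrix. Then $\Delta_+^d$ acts as the matrix
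\[
\Delta^d=(I-L)^d=\exp(-dG),\qquad G=\sum_{k=1}^{T-1}\frac{L^k}{k},
\]
and $\Delta^{d_i}y_i=x_i=F\lambda_i+\xi_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $P_A$ for the projection on the columns of $A$. Note that $\|G\|\le1+\log T$ and $\|G\|_F^2\le\pi^2T/6$. Spectral densities are normalized to equal $I$ for standard white noise.

\subsection{Assumptions}

Fix $\beta\in(1/2,2]$ and $M\ge2$. To ease notation let $N=2n$, and split the panel into two halves $\cA$ and $\cB$ of $n$ series each.

\begin{assumption}[Short-run dynamics]\label{a1}
The processes $f_t$ and $\xi_t=(\xi_{1,t},\dots,\xi_{N,t})'$ are independent, stationary and Gaussian with mean zero. For all $\omega\in[-\pi,\pi]$ their spectral densities satisfy $S_f(\omega)\le MI$, $M^{-1}I\le S_\xi(\omega)\le MI$, and
\[
\|\operatorname{Re}S(\omega)-\operatorname{Re}S(0)\|\le M|\omega|^\beta\qquad\text{for }S=S_f,\ S_\xi .
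\]
\end{assumption}

\begin{assumption}[Factors]\label{a2}
With $g_t=\sum_{k\ge1}f_{t-k}/k$, the covariance matrix of $(f_t',g_t')'$ is at least $M^{-1}I$.
\end{assumption}

\begin{assumption}[Loadings]\label{a3}
We have $M^{-1}\le|\lambda_i|\le M$ for all $i$. With sums running over either half, $n^{-1}\sum_i\lambda_i\lambda_i'\ge M^{-1}I$, and
\begin{equation}\label{conn}
\frac1n\sum_i\min_{h\in\mathbb R}|B\lambda_i-h\lambda_i|^2\ge M^{-1}\|B\|_F^2\qquad\text{for all }B\in\mathbb R^{r\times r}\text{ with }\tr B=0.
\end{equation}
\end{assumption}

\begin{assumption}[Cross-sectional dependence]\label{a4}
Let $s_{ij}=\sup_\omega|S_{\xi,ij}(\omega)|$. For every $i$, the sum of $s_{ij}$ over all $j$ in the other half is at most $MNT^{-1/2-1/M}$.
\end{assumption}

Let $\cP$ be the class of models \eqref{model} that satisfy assumptions \ref{a1}--\ref{a4}. We take $M$ large enough for $\cP$ to be non-empty.

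Assumption \ref{a1} is a panel version of the condition of \citet{GRS97}. Away from frequency zero it requires no smoothness, and the $N$ idiosyncratic spectra may all differ.

Assumption \ref{a2} allows $S_f$ to be singular, so that $f_t$ may stack lags of a few dynamic factors. To see this, let $f_t=A(L)\eta_t$ with $A$ rational and stable, $S_\eta$ nonsingular and $\mathrm{Var}(f_t)$ nonsingular. If $u'f_t+v'g_t=0$, then $(u-v\log(1-z))'A(z)$ vanishes on the unit circle. Since $\log(1-z)$ is not rational, $v'A=u'A=0$, and so $u=v=0$. Hence assumption \ref{a2} holds for some $M$.

Condition \eqref{conn} says that only multiples of the identity have every $\lambda_i$ as an eigenvector. It is void for $r=1$, and it holds for some $M$ if the half contains $r+1$ loadings of which any $r$ are linearly independent. It rules out panels that fall apart into groups loading on complementary subspaces.

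Assumption \ref{a4} holds for every $N$ in an exact factor model. In an approximate factor model with $\sum_js_{ij}\le M$ it holds when $N\ge T^{1/2+1/M}$.

\section{Estimation}\label{s3}

The estimator has three stages. The first gives rough estimates, the second makes them accurate up to a common shift, and the third removes the shift. We describe the last two stages for the series in $\cB$. For those in $\cA$ the halves are interchanged. If a quantity below is not well defined, which has probability $O(T^{-2})$, the estimates are set to zero.

\subsection{First Stage: Univariate Estimates}

We use quadratic variations at two scales, as in \citet{IL97}. Let $\beta_0=\min(\beta,1)$, $a=\lceil T^{1/(2\beta_0+1)}\rceil$ and $q=\lceil D\rceil+2$. For every series put
\[
J_i(a)=\frac1T\big|(I-L^a)^q\Delta^{-1}y_i\big|^2,\qquad
\tilde d_i=\frac12\log_2\frac{J_i(2a)}{J_i(a)}-\frac12,\qquad \tilde x_i=\Delta^{\tilde d_i}y_i .
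\]

\subsection{Second Stage: Instrumental Variables}

Write $e_i=\tilde d_i-d_i$. Then
\[
\tilde x_i=\Delta^{e_i}x_i\approx F\lambda_i-e_iGF\lambda_i+\xi_i .
\]
Harmonically weighted lags such as $Gx_i$ are familiar from score tests for fractional integration \citep{BH02}. Those tests rely on a whitened series, because $Gx_i$ is otherwise correlated with $\xi_i$. We avoid this by using the other half of the panel as instruments, a device that goes back in factor analysis to \citet{M64}.

Let $\tilde X_\cA$ be the $T\times n$ matrix with columns $\tilde x_j$, $j\in\cA$, and let $V$ hold its first $r$ right singular vectors. Define
\[
\tilde F=n^{-1/2}\tilde X_\cA V,\qquad \tilde\Phi=[\tilde F,\;G\tilde F],\qquad Z=\tilde\Phi(\tilde\Phi'\tilde\Phi/T)^{-1/2}.
\]
For $i\in\cB$ put $p_i=Z'\tilde x_i/T$. Let the $2r\times r$ matrix $R$ hold orthonormal eigenvectors for the $r$ smallest eigenvalues of $\sum_{i\in\cB}p_ip_i'$. Then $\tilde W=ZR$ is the part of the instruments that is almost orthogonal to the factors. With
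\[
u_i=\tilde W'\tilde x_i/T,\qquad v_i=\tilde W'G\tilde x_i/T,
\]
solve the linear least squares problem
\begin{equation}\label{ls}
(\hat h,\hat B)=\arg\min_{h\in\mathbb R^n,\ \tr B=0}\ \sum_{i\in\cB}|u_i+h_iv_i-Bv_i|^2 .
\end{equation}
The second-stage estimates are $\bar d_i=\tilde d_i-\hat h_i$. The constraint on the trace is needed because adding a constant to all $h_i$ can be offset by adding a multiple of $I$ to $B$. Accordingly, $\bar d_i$ estimates $d_i+c$ for an unknown common shift $c$.

\subsection{Third Stage: Pooled Long-Run Variances}

Let $\bar X$ have columns $\bar x_i=\Delta^{\bar d_i}y_i$, $i\in\cB$. Estimate the loadings by $\bar\Lambda=\bar X'\tilde F/T$ and put $\bar\Pi=I-P_{\bar\Lambda}$. Let $K_b$ be the $T\times T$ matrix with entries $\exp\{-(s-t)^2/(2b^2)\}$, and define
\[
Q_b=\frac{\tr(\bar\Pi\bar X'K_b\bar X)}{nT},\qquad
\gamma_b=\frac{\tr(K_bG)}{T}=\sum_{k=1}^{T-1}\Big(1-\frac kT\Big)\frac{e^{-k^2/(2b^2)}}{k}.
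\]
Thus $Q_b$ is a pooled estimate of the idiosyncratic long-run variance. It is approximately proportional to $1-2c\gamma_b$. Comparing two bandwidths, in the spirit of the averaged periodogram estimator of \citet{R94}, gives
\begin{equation}\label{final}
\hat c=\frac{Q_b-Q_{2b}}{2(\gamma_{2b}-\gamma_b)Q_b},\qquad \hat d_i=\bar d_i-\hat c .
\end{equation}
We use the bandwidth
\begin{equation}\label{bw}
b=\big\lceil\min\{(NT)^{1/(2\beta+1)},\ T^{1/(2\beta)}\log T\}\big\rceil .
\end{equation}

\section{Convergence Rates and Inference}\label{s4}

\subsection{The Minimax Rate}

Let $[\hat d_i]$ be the point of $[0,D]$ closest to $\hat d_i$.

\begin{theorem}[Minimax rate]\label{t1}
There are constants $C,N_0,T_0$, depending only on $(\beta,r,D,M)$, such that for $T\ge T_0$, $N_0\le N\le T^M$ and every $i$,
\[
C^{-1}\rho_{NT}^2\ \le\ \inf_{\check d_i}\sup_{\cP}\E(\check d_i-d_i)^2\ \le\ \sup_\cP\E([\hat d_i]-d_i)^2\ \le\ C\rho_{NT}^2 .
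\]
Here $\rho_{NT}$ is given by \eqref{rate}, and the infimum is over all estimators based on the whole panel.
\end{theorem}

The rate has no logarithmic factors, and $N$ need not diverge. For $N\le T^{1/(2\beta)}$, each order is estimated at the rate that a single series of length $NT$ would give. Beyond that point the rate is $T^{-1/2}$. The lower bound already holds with known loadings and independent errors.

The next result shows where the gain comes from. It is the bound of \citet{GRS97} in our setting.

\begin{proposition}[Cases without a gain]\label{p1}
For $T\ge T_0$ and any $N$, the minimax mean squared error is at least $C^{-1}T^{-2\beta/(2\beta+1)}$ in each of the following problems:
\begin{enumerate}
\item estimating $d_i$ over $\cP$ from $y_i$ alone;
\item estimating $d_i$ from the whole panel in \eqref{model} under assumption \ref{a1}, when $\lambda_i=0$;
\item estimating the order $d_1\in[0,D]$ of the first factor in the cointegrated model $y_{i,t}=\sum_{k=1}^r\lambda_{i,k}\Delta_+^{-d_k}f_{k,t}+\xi_{i,t}$ under assumption \ref{a1}.
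\end{enumerate}
\end{proposition}

By the first case, any procedure that chooses the differences series by series is polynomially slower than \eqref{final} when $N$ grows like a power of $T$. By the second, a large panel does not help a series that is unrelated to the others. The third case separates \eqref{model} from the two models in levels of \citet{H20}, where the memory belongs to the factors.

\subsection{Asymptotic Normality}

Let $W=(I-P_F)GF$ and $w_i=W\lambda_i$, and let $\Gamma_i$ be the covariance matrix of the vector $\xi_i$.

\begin{theorem}[Asymptotic normality]\label{t2}
Let $T\to\infty$ with $N\le T^M$ and $N/T^{1/(2\beta)}\to\infty$. Then, uniformly over $\cP$ and $i$,
\[
\hat d_i-d_i=\frac{w_i'\xi_i}{|w_i|^2}+o_p(T^{-1/2}),\qquad
\frac{\hat d_i-d_i}{\sigma_i}\xrightarrow{d}N(0,1),\qquad \sigma_i^2=\frac{w_i'\Gamma_iw_i}{|w_i|^4},
\]
and $C^{-1}\le T\sigma_i^2\le C$ with probability tending to one.
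\end{theorem}

The leading term is the error of the coefficient on $GF\lambda_i$ in an infeasible regression on $F$ and $GF\lambda_i$. So there is no first-order cost from not observing the factors or from not knowing the other $N-1$ orders. For example, if $f_t$ is standard white noise and $\xi_{i,t}$ is white noise with variance $\sigma^2$, then $T\sigma_i^2$ tends to $(6/\pi^2)\sigma^2/|\lambda_i|^2$. When the common and idiosyncratic variances are equal, this is the variance $6/\pi^2$ of maximum likelihood in a correctly specified ARFIMA$(0,d,0)$ model.

\subsection{Principal Components}

Let $\Lambda=(\lambda_1,\dots,\lambda_N)'$, let $X$ have columns $x_i$, and let $\hat X$ have columns $\Delta^{\hat d_i}y_i$. The principal components estimator of $F\Lambda'$ is the best rank-$r$ approximation $\hat X^{(r)}$ of $\hat X$.

\begin{corollary}[Principal components]\label{c1}
Under the conditions of theorem \ref{t1}, uniformly over $\cP$,
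\[
\frac{\|\hat X-X\|_F^2}{NT}=O_p(\rho_{NT}^2),\qquad
\frac{\|\hat X^{(r)}-F\Lambda'\|_F^2}{NT}=O_p\Big(\frac1N+\frac1T\Big).
\]
\end{corollary}

The second rate is the one obtained by \citet{B03} for stationary data. It holds here for all $N$ in the range of theorem \ref{t1}, including those below the threshold.

The estimator uses $r$ and $\beta$, but both can often be dispensed with. If $N\to\infty$, the proof of lemma \ref{l2} shows that, with probability tending to one, exactly $r$ singular values of $\tilde X_\cA/\sqrt{nT}$ exceed $1/\log\min(N,T)$. If $\beta\ge1$, the first stage does not involve $\beta$. The bandwidth $b=\min(N,\lceil\sqrt T\rceil)$ then gives the parametric rate whenever $N\ge T^{1/(2\beta)}$, by \eqref{expansion} below.

\section{Conclusion}\label{s5}

In a factor model in fractional differences, the integration orders are best estimated jointly. We have determined the minimax rate and given an estimator that attains it. Once the panel has of the order of $T^{1/(2\beta)}$ series, leaving the short-run dynamics unspecified costs nothing in terms of the rate.

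Several questions remain. Our proofs assume Gaussian data without deterministic terms, and they do not cover $\beta\le1/2$. We do not claim that the variance in theorem \ref{t2} is efficient, and weighting by the idiosyncratic spectra should reduce it. Future work could also study estimators of $\sigma_i$, the behavior in finite samples, and the effect on forecasts for the data of \citet{H20}.

\appendix
\section{Proofs of the Upper Bounds}

\subsection{Conventions}

The constant $C$ depends only on $(\beta,r,D,M)$ and may change from line to line. We write $Y=O(x)$ if $\|Y\|\le Cx$ outside an event of probability at most $CT^{-2}$, simultaneously for all series indices and uniformly over $\cP$. We write $Y=\Ot(x)$ if this holds with $C(\log T)^Cx$. Since $N\le T^M$, union bounds over series only change constants. A matrix is \emph{well conditioned} if its singular values lie in $[C^{-1},C]$ in the same sense. Put
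\[
\delta=\max\{T^{-\beta_0/(2\beta_0+1)},\,T^{-1/4-1/(2M)}\},\qquad
\theta=n^{-1/2}+T^{-1/5},\qquad \nu=(nT)^{-1/2}+\delta^2 .
\]
Because $\beta_0>1/2$, we have $T^{-1/3}\le\delta\le T^{-1/4-\eta}$ for some $\eta>0$, and $T^{-\beta_0}\le\delta^2$. Hence $\theta T^{-1/2}\le\nu\le2T^{-1/2}$, and every $\Ot(\delta)$ is $O(\theta)$. We choose $N_0$ and $T_0$ so large that $\theta$ is as small as needed. Assumption \ref{a4} gives
\begin{equation}\label{sij}
n^{-1}\sum_{j\in\cA}s_{ij}\le C\delta^2,\qquad i\in\cB .
\end{equation}

We use three standard facts, in which $A$ and $v$ are nonrandom and $\|\cdot\|_1$ is the trace norm.
\begin{itemize}
\item[(G1)] If $z$ is centered Gaussian with covariance at most $CI$, then $v'z=\Ot(|v|)$, $z'Az-\E z'Az=\Ot(\|A\|_F)$ and $\mathrm{Var}(z'Az)\le C\|A\|_F^2$. The second bound is the Hanson--Wright inequality \citep{RV13}.
\item[(G2)] If $\Xi$ is a centered Gaussian $T\times m$ matrix and $\mathrm{vec}\,\Xi$ has covariance at most $CI$, then $\|A\Xi\|=O(\|A\|_F+(\sqrt m+\sqrt{\log T})\|A\|)$. The mean is bounded by Chevet's inequality, after adding an independent Gaussian matrix that makes the entries i.i.d. The deviation is bounded by Gaussian concentration \citep[see][]{V18}.
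\item[(G3)] If $z_1,z_2$ stack two jointly stationary centered series whose cross-spectral density is bounded by $s$, then $|\E z_1'Az_2|\le s\|A\|_1$. Indeed, their cross-covariance matrix has norm at most $s$.
\end{itemize}
By assumptions \ref{a1} and \ref{a3}, (G1) applies to the factors, to the errors and to each pair $(x_j,\xi_i)$, and to the errors also conditionally on $F$. In particular $|x_i|$, $|Gx_i|$ and $|\xi_i|$ are $O(\sqrt T)$. Finally,
\begin{equation}\label{taylor}
\Delta^e=I-eG+\Ot(\delta^2)\qquad\text{if }e=\Ot(\delta).
\end{equation}

\subsection{First Stage}

\begin{lemma}\label{l1}
We have $e_i=\tilde d_i-d_i=\Ot(\delta)$.
\end{lemma}

\begin{proof}
Put $\alpha=d_i+1$, so that $1\le\alpha\le q-1$, and let $\psi(z)=(1-z^a)^q(1-z)^{-\alpha}=\sum_k\psi_kz^k$. Then $J_i(a)=|\psi(L)x_i|^2/T$. The spectral density $s$ of $x_i$ lies in $[M^{-1},C]$ and satisfies $|s(\omega)-s(0)|\le C|\omega|^{\beta_0}$. Substituting $u=a\omega$ gives
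\[
\bar J:=\frac1{2\pi}\int_{-\pi}^{\pi}|\psi(e^{\mathrm i\omega})|^2s(\omega)\,d\omega
=a^{2\alpha-1}\big\{s(0)c_\alpha+O(a^{-\beta_0}\log 2a)\big\},
\]
where $c_\alpha=(2\pi)^{-1}\int_{\mathbb R}|2\sin(u/2)|^{2q}|u|^{-2\alpha}du\in[C^{-1},C]$.

With $m=\min(1,a|\omega|)$, we have $|\psi|\le Cm^q|\omega|^{-\alpha}\le Ca^\alpha$ and $|\psi'|\le Cam^{q-1}|\omega|^{-\alpha}$ on the unit circle. Hence $\sum\psi_k^2\le Ca^{2\alpha-1}$ and $\sum k^2\psi_k^2\le Ca^{2\alpha+1}$, so that $\sum k\psi_k^2\le Ca^{2\alpha}$. At time $t$, the truncated and the untruncated filter outputs differ by a variable of variance at most $C\sum_{k\ge t}\psi_k^2$. Minkowski's inequality therefore yields
\[
\big|\{\E J_i(a)\}^{1/2}-\bar J^{1/2}\big|\le C(a^{2\alpha}/T)^{1/2}.
\]
Moreover $\|\psi(L)'\psi(L)\|_F\le\|\psi(L)\|\,\|\psi(L)\|_F\le C\sqrt T\,a^{2\alpha-1/2}$. By (G1),
\[
J_i(a)=a^{2d_i+1}s(0)c_\alpha\big\{1+\Ot\big(a^{-\beta_0}+(a/T)^{1/2}\big)\big\}.
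\]
The same holds for $2a$, and the relative error is $\Ot(\delta)$ by the choice of $a$.
\end{proof}

\subsection{Second Stage}

Let $\Phi=[F,\;GF]$. Write $\Lambda_\cA$ and $\Xi_\cA$ for the $n\times r$ matrix of loadings and the $T\times n$ matrix of errors of $\cA$, and likewise for $\cB$.

\begin{lemma}\label{l2}
The matrix $\Phi/\sqrt T$ is well conditioned. There is a well conditioned $r\times r$ matrix $H$ such that, with $H_2=\diag(H,H)$,
\begin{equation}\label{phi}
\tilde\Phi-\Phi H_2=O(\theta\sqrt T),\qquad (\tilde\Phi-\Phi H_2)'G^k\xi_i/T=\Ot(\nu)\quad(i\in\cB,\ k=0,1).
\end{equation}
In particular $\tilde\Phi'G^k\xi_i/T=\Ot(T^{-1/2})$.
\end{lemma}

\begin{proof}
Row $t$ of $GF$ differs from $g_t'$ by a term of variance at most $C/t$. Together with (G1), this shows that $\Phi'\Phi/T$ is within $\Ot(T^{-1/2})$ of the matrix in assumption \ref{a2}. This proves the first claim.

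Write $\tilde X_\cA=F\Lambda_\cA'+U$. By lemma \ref{l1} and \eqref{taylor}, column $j$ of $U$ is
\begin{equation}\label{col}
\xi_j-e_jGx_j+\Ot(\delta^2\sqrt T).
\end{equation}
Applying (G2) to $\Xi_\cA$ gives $\|U\|+\|GU\|=O(\theta\sqrt{nT})$. So the $r$ leading singular values of $\tilde X_\cA$ are of exact order $\sqrt{nT}$, and the others are $O(\theta\sqrt{nT})$. Collect the leading ones in a diagonal matrix $\Sigma$. Then $V=\tilde X_\cA'Y\Sigma^{-1}$, where $Y$ has orthonormal columns. Consequently,
\begin{equation}\label{V}
\|(I-P_{\Lambda_\cA})V\|\le\|U\|\,\|\Sigma^{-1}\|=O(\theta),\qquad |V_j|\le|\tilde x_j|\,\|\Sigma^{-1}\|=O(n^{-1/2}),
\end{equation}
where $V_j$ is row $j$ of $V$. By the first bound, $H=n^{-1/2}\Lambda_\cA'V$ is well conditioned. Since $\tilde F-FH=n^{-1/2}UV$, the first part of \eqref{phi} follows.

For the second part we must bound $n^{-1/2}V'U'A\xi_i/T$, where $A=(G^l)'G^k$ and $k,l\in\{0,1\}$. We treat the three terms of \eqref{col} in reverse order. The last contributes $\Ot(\delta^2)$ by \eqref{V}. By (G1) and (G3), $(Gx_j)'A\xi_i/T=\Ot(s_{ij}+T^{-1/2})$. So the middle term also contributes $\Ot(\delta^2)$, by \eqref{sij} and \eqref{V}.

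For the first term, split $\Xi_\cA'A\xi_i/T$ into its mean and a centered vector $z$. The entries of the mean are $\Ot(s_{ij})$, so the mean contributes $\Ot(\delta^2)$. By (G1), $o'z=\Ot(T^{-1/2})$ for each nonrandom unit vector $o$. Hence $|z|=\Ot(\sqrt{n/T})$ and $|P_{\Lambda_\cA}z|=\Ot(T^{-1/2})$. By \eqref{V},
\[
n^{-1/2}|V'z|\le n^{-1/2}\big(|P_{\Lambda_\cA}z|+\|(I-P_{\Lambda_\cA})V\|\,|z|\big)=\Ot(\nu).
\]
The last claim follows because $\Phi'G^k\xi_i/T=\Ot(T^{-1/2})$ by (G1).
\end{proof}

\begin{lemma}\label{l3}
For $i\in\cB$ we have $\bar d_i-d_i=c+\varepsilon_i$, where $c=\Ot(\delta)$ does not depend on $i$ and
\[
\varepsilon_i=\frac{w_i'\xi_i}{|w_i|^2}+\Ot(\nu)=\Ot(T^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the instruments.} By lemmas \ref{l1} and \ref{l2}, $p_i=(Z'F/T)\lambda_i+\Ot(\delta)$. As $Z'F$ is $2r\times r$, there is a $2r\times r$ matrix $R_0$ with orthonormal columns and $R_0'Z'F=0$. The matrix $R$ minimizes $\sum_i|R'p_i|^2$ among matrices with orthonormal columns. Thus $n^{-1}\sum_i|R'p_i|^2=\Ot(\delta^2)$, and assumption \ref{a3} gives
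\begin{equation}\label{WF}
\tilde W'F/T=\Ot(\delta).
\end{equation}

Let $\Omega=(W'W/T)^{1/2}$ and $W_0=W\Omega^{-1}$. The matrix $\Omega$ is well conditioned, since $\Omega^2$ is a Schur complement of $\Phi'\Phi/T$. We have $\tilde W=\tilde\Phi A_0$ with $A_0=O(1)$. The columns of $F$ and $W_0$ span those of $\Phi$, so we can write
\[
\tilde W=FA_1+W_0A_2+(\tilde\Phi-\Phi H_2)A_0 .
\]
From \eqref{phi}, \eqref{WF} and $F'W_0=0$ we get $A_1=O(\theta)$. Then $\tilde W'\tilde W=TI$ gives $A_2'A_2=I+O(\theta)$. Multiplying $R$ from the right by an orthogonal matrix does not change $\hat h$. By the polar decomposition we may therefore assume $A_2=I+O(\theta)$. Using \eqref{phi} again,
\begin{equation}\label{Wxi}
\tilde\Omega:=\tilde W'GF/T=\Omega+O(\theta),\qquad \tilde W'\xi_i/T=W_0'\xi_i/T+\Ot(\nu).
\end{equation}

\emph{Step 2: the regression equation.} By \eqref{taylor} and lemma \ref{l2},
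\[
v_i=\tilde\Omega\lambda_i+\Ot(\delta),\qquad
u_i=(\tilde W'F/T)\lambda_i-e_i\tilde\Omega\lambda_i+\tilde W'\xi_i/T+\Ot(\delta^2).
\]
Put $B_0=(\tilde W'F/T)\tilde\Omega^{-1}$, which is $\Ot(\delta)$ by \eqref{WF}. Then
\[
o_i:=u_i+e_iv_i-B_0v_i=W_0'\xi_i/T+\Ot(\nu).
\]
Define $c=\tr(B_0)/r$, $\varepsilon_i=e_i-c-\hat h_i$ and $\Theta=\hat B-B_0+cI$. Then $\bar d_i-d_i=c+\varepsilon_i$. By \eqref{ls}, $(\varepsilon,\Theta)$ minimizes $\sum_i|o_i-\varepsilon_iv_i-\Theta v_i|^2$ subject to $\tr\Theta=0$. With $\Pi_v=I-vv'/|v|^2$, the normal equations imply
\begin{equation}\label{normal}
\varepsilon_i=\frac{v_i'(o_i-\Theta v_i)}{|v_i|^2},\qquad
\sum_i|\Pi_{v_i}\Theta v_i|^2=\tr\Big(\Theta'\sum_i\Pi_{v_i}o_iv_i'\Big).
\end{equation}

\emph{Step 3: the solution.} Put $v_i^0=\Omega\lambda_i$, so that $v_i=v_i^0+O(\theta)$. For every $B$ with trace zero,
\[
|\Pi_{v_i^0}Bv_i^0|=\min_h|\Omega(\Omega^{-1}B\Omega\lambda_i-h\lambda_i)|,
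\]
and $\Omega^{-1}B\Omega$ has trace zero. Hence \eqref{conn} gives $n^{-1}\sum_i|\Pi_{v_i^0}Bv_i^0|^2\ge C^{-1}\|B\|_F^2$. Replacing $v_i^0$ by $v_i$ changes each $|\Pi_{v}Bv|$ by $O(\theta\|B\|)$, so the bound persists for small $\theta$. In particular the minimizer in \eqref{ls} is unique.

Next,
\[
\frac1n\sum_i\Pi_{v_i}o_iv_i'=\frac1{nT}\sum_i\Pi_{v_i^0}W_0'\xi_i\,(v_i^0)'+\Ot(\nu).
\]
Given $F$, each entry of the first term on the right is a linear form in $\Xi_\cB$ whose coefficient vector has norm $O((nT)^{-1/2})$. So the whole expression is $\Ot(\nu)$, and \eqref{normal} gives $\Theta=\Ot(\nu)$. Finally,
\[
\varepsilon_i=\frac{\lambda_i'\Omega W_0'\xi_i}{T|\Omega\lambda_i|^2}+\Ot(\nu).
\]
Since $W_0\Omega=W$ and $T|\Omega\lambda_i|^2=|w_i|^2$, this is the claim.
\end{proof}

\subsection{Third Stage}

In this section $\Lambda=\Lambda_\cB$, $\Xi=\Xi_\cB$ and $\Pi=I-P_\Lambda$. Put
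\[
\zeta_b=\frac{\tr(\Pi\Xi'K_b\Xi)-\E\tr(\Pi\Xi'K_b\Xi)}{nT},\qquad \kappa_b=b^{-\beta}+\Big(\frac b{nT}\Big)^{1/2}.
\]
The matrix $K_b$ is positive semidefinite, with $\tr K_b=T$, $\|K_b\|\le Cb$ and $\|K_b\|_F^2\le CbT$. By (G1), $\E\zeta_b^2\le C\kappa_b^2$ and $\zeta_b=\Ot(\kappa_b)$.

\begin{lemma}\label{l4}
For every integer $b$ with $T^{1/5}\le b\le T^{(2\beta+1)/(4\beta)}$,
\[
\hat c-c=O(|\zeta_b|+|\zeta_{2b}|+b^{-\beta})+\Ot(\nu+\sqrt b/T+\delta\kappa_b).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the loadings.} By lemma \ref{l3}, $\bar x_i=\Delta^{c+\varepsilon_i}x_i=\Delta^cx_i+\Ot(1)$. By \eqref{taylor} and lemma \ref{l2}, $\tilde F'\Delta^c\xi_i/T=\Ot(T^{-1/2})$. Hence
\[
\tilde F'\bar x_i/T=(\tilde F'\Delta^cF/T)\lambda_i+\Ot(T^{-1/2}).
\]
The matrix $\tilde F'\Delta^cF/T=H'F'F/T+O(\theta)$ is well conditioned, and so is $\Lambda/\sqrt n$. Therefore
\begin{equation}\label{proj}
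\|\bar\Pi-\Pi\|=\Ot(T^{-1/2}),\qquad \operatorname{rank}(\bar\Pi-\Pi)\le2r .
\end{equation}

\emph{Step 2: removing the common component.} For $T\times n$ matrices put $\langle Y,Y^*\rangle=\tr(Y'K_bY^*)/(nT)$ and $|Y|_b^2=\langle Y,Y\rangle$. Then $Q_b=|\bar X\bar\Pi|_b^2$. Since $\tr K_b=T$, (G1) gives $|K_b^{1/2}G^kz|=\Ot(\sqrt T)$ for $k\le3$, if $z$ is $x_i$, $\xi_i$ or a column of $F$. Expand $\Delta^{c+\varepsilon_i}$ to third order. The remainder is $\Ot(\delta^4)$, and $\delta^4\|K_b^{1/2}\|\le C\delta^2$. With $A=\diag(c+\varepsilon_i)$ we obtain $\bar X\bar\Pi=Y_1+Y_2+Y_3$, where
\[
Y_1=(F\Lambda'-GF\Lambda'A)\bar\Pi,\qquad Y_2=(\Xi-G\Xi A)\bar\Pi,\qquad |Y_3|_b=\Ot(\delta^2).
\]
We have $\Lambda'\bar\Pi=\Lambda'(\bar\Pi-\Pi)$ and $\varepsilon_i=\Ot(T^{-1/2})$. So $Y_1=\Phi A_3$ with $\|A_3\|_F=\Ot(\sqrt{n/T})$, and $|Y_1|_b=\Ot(T^{-1/2})$. Also $|Y_2|_b=\Ot(1)$ and $|G\Xi A|_b=\Ot(\delta)$. The entries of $\Phi'K_b\Xi$ have mean zero and are $\Ot(\sqrt{bT})$. Thus
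\[
|\langle Y_1,Y_2\rangle|\le\frac{\|A_3\|_F\|\Phi'K_b\Xi\|_F}{nT}+\Ot(\delta T^{-1/2})=\Ot(\sqrt b/T+\delta^2).
\]
By (G2), $\|K_b^{1/2}(\Xi-G\Xi A)\|^2=\Ot(T+nb)$. By \eqref{proj}, replacing $\bar\Pi$ by $\Pi$ in $|Y_2|_b^2$ therefore costs $\Ot(T^{-1/2}(1/n+b/T))$. Collecting terms,
\begin{equation}\label{Q1}
Q_b=\frac{\tr(\Pi\Xi'K_b\Xi)}{nT}-\frac2n\sum_{i\in\cB}(c+\varepsilon_i)m_i+\Ot(\nu+\sqrt b/T),
\end{equation}
where $m_i=(\Xi\Pi)_i'K_bG\xi_i/T$ and $(\Xi\Pi)_i$ is column $i$ of $\Xi\Pi$.

By (G1), $m_i-\E m_i=\Ot(\sqrt{b/T})$. By (G3), $|\E m_i|\le M\|G\|$. Given $F$, the sum $n^{-1}\sum_i(\E m_i)w_i'\xi_i/|w_i|^2$ is a linear form in $\Xi$, and it is $\Ot((nT)^{-1/2})$. Hence lemma \ref{l3} gives
\begin{equation}\label{Q2}
n^{-1}\sum_i\varepsilon_im_i=\Ot(\nu+\sqrt b/T).
\end{equation}
The average $\bar m=n^{-1}\sum_im_i=\tr(\Pi\Xi'K_bG\Xi)/(nT)$ satisfies $\bar m-\E\bar m=\Ot(\kappa_b)$ by (G1).

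\emph{Step 3: the expectations.} Let $\Gamma(\chi)$ be the $T\times T$ Toeplitz matrix with symbol $\chi$. The function $\phi(\omega)=\tr(\Pi S_\xi(\omega))/n$ is real and even. Put $\phi_0=\phi(0)\in[1/(2M),M]$ and $\chi=\phi-\phi_0$, so that $|\chi(\omega)|\le M|\omega|^\beta$. Then
\[
\frac{\E\tr(\Pi\Xi'K_b\Xi)}{nT}=\phi_0+\frac{\tr(K_b\Gamma(\chi))}T,\qquad
\E\bar m=\phi_0\gamma_b+\frac{\tr(K_bG\Gamma(\chi))}T .
\]
Comparing Fourier coefficients shows that $\tr(K_b\Gamma(\chi))/T=\E\chi(\omega_1+\omega_2)$. Here $\chi$ is extended periodically, $\omega_1\sim N(0,b^{-2})$, and $\omega_2$ is independent with the Fej\'er density of order $T$ on $[-\pi,\pi]$. That density is at most $C\min\{T,1/(T\omega^2)\}$, so $\E|\omega_2|^\alpha\le CT^{-\min(\alpha,1)}\log T$ for $\alpha\in\{\beta,2\beta\}$. Applying this to $\chi$ and to $\chi^2$,
\[
|\tr(K_b\Gamma(\chi))|/T\le Cb^{-\beta}+\Ot(\delta^2),\qquad \tr(K_b\Gamma(\chi^2))/T\le Cb^{-2\beta}+\Ot(T^{-1}).
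\]
A Toeplitz matrix is the compression of a multiplication operator, so $\Gamma(\chi)^2\le\Gamma(\chi^2)$. By the Cauchy--Schwarz inequality,
\[
|\tr(K_bG\Gamma(\chi))|/T\le\|K_b^{1/2}G\|_F\|\Gamma(\chi)K_b^{1/2}\|_F/T=\Ot(b^{-\beta}+T^{-1/2}).
\]
Inserting these bounds and \eqref{Q2} into \eqref{Q1} gives
\begin{equation}\label{Q3}
Q_b=\phi_0(1-2c\gamma_b)+\zeta_b+O(b^{-\beta})+\Ot(\nu+\sqrt b/T+\delta\kappa_b).
\end{equation}

\emph{Step 4: the ratio.} The same argument gives \eqref{Q3} for $2b$. All terms in the sum $\gamma_{2b}-\gamma_b$ are nonnegative. Those with $b\le k\le2b$ add up to at least $C^{-1}$, since $b\le T/4$ for $T\ge T_0$. Also $Q_b=\phi_0+\Ot(\delta+\kappa_b)$, and this error is smaller than a negative power of $T$. Hence \eqref{final} yields
\[
\hat c=c\,\phi_0/Q_b+O(|\zeta_b|+|\zeta_{2b}|+b^{-\beta})+\Ot(\nu+\sqrt b/T+\delta\kappa_b),
\]
and $c(\phi_0/Q_b-1)=\Ot(\delta^2+\delta\kappa_b)$.
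\end{proof}

\subsection{Proofs of the Main Results}

For $b$ as in lemma \ref{l4}, the terms $(nT)^{-1/2}$ and $\delta\kappa_b$ are smaller than $\kappa_b$ by a power of $T$. The terms $\delta^2$ and $\sqrt b/T$ are smaller than $T^{-1/2}$ by a power of $T$. So lemmas \ref{l3} and \ref{l4} give, for some $\eta'>0$,
\begin{equation}\label{expansion}
\hat d_i-d_i=\frac{w_i'\xi_i}{|w_i|^2}+O\big(|\zeta_b|+|\zeta_{2b}|+\kappa_b+T^{-1/2-\eta'}\big).
\end{equation}
The bandwidth \eqref{bw} is admissible for $T\ge T_0$, and it satisfies
\begin{equation}\label{kappa}
\kappa_b\le C\big\{(NT)^{-\beta/(2\beta+1)}+T^{-1/2}(\log T)^{-\beta}\big\}.
\end{equation}

\begin{proof}[Proof of the upper bound in theorem \ref{t1}]
Given $F$, the first term in \eqref{expansion} is $N(0,\sigma_i^2)$. On the event that $\Omega$ is well conditioned, which depends only on $F$, we have $C^{-1}\le T\sigma_i^2\le C$. Further, $\E\zeta_b^2+\E\zeta_{2b}^2\le C\kappa_b^2\le C\rho_{NT}^2$. Truncation to $[0,D]$ does not increase the error, and the exceptional event contributes at most $CD^2T^{-2}$ to the risk.
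\end{proof}

\begin{proof}[Proof of theorem \ref{t2}]
If $N/T^{1/(2\beta)}\to\infty$, then $\kappa_b=o(T^{-1/2})$ by \eqref{kappa}. So the remainder in \eqref{expansion} is $o_p(T^{-1/2})$. The first term divided by $\sigma_i$ is exactly standard normal.
\end{proof}

\begin{proof}[Proof of corollary \ref{c1}]
By \eqref{expansion}, $\hat d_i-d_i=\Ot(\rho_{NT})$. We have $(\Delta^e-I)x_i=-\int_0^e\Delta^sGx_i\,ds$, and $\|\Delta^s\|\le2$ for $s=\Ot(\rho_{NT})$. Hence column $i$ of $\hat X-X$ is $O(|\hat d_i-d_i|\sqrt T)$. Outside the exceptional event, the second moment of $\hat d_i-d_i$ is at most $C\rho_{NT}^2$. This gives the first claim.

Since $\beta>1/2$, we have $\rho_{NT}^2\le2/T+2(NT)^{-1/2}\le3(1/N+1/T)$. By (G2), $\|X-F\Lambda'\|^2=O(N+T)$. Thus $\|\hat X-F\Lambda'\|^2=O_p(N+T)$. The matrix $\hat X^{(r)}-F\Lambda'$ has rank at most $2r$ and norm at most $2\|\hat X-F\Lambda'\|$, which gives the second claim.
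\end{proof}

\section{Proofs of the Lower Bounds}

We use the two-point method \citep[theorem 2.2]{T09}. If two models have Kullback--Leibler divergence at most $1/2$ and their values of $d_i$ differ by $h$, then every estimator has mean squared error at least $h^2/16$ under one of them. Let $P_0$ be the model with any fixed loadings satisfying assumption \ref{a3}, all orders equal to $D/2$, $S_f=I$ and $S_\xi=I$. It belongs to $\cP$.

\begin{proof}[Proof of the lower bound in theorem \ref{t1}]
\emph{The term $T^{-1/2}$.} Let $P_1$ differ from $P_0$ only in that $d_i=D/2+h$, with $h=\epsilon T^{-1/2}$. Apply $\Delta^{D/2}$ to all series and stack them. Under $P_0$ the result is $N(0,\Sigma_0)$ with $\Sigma_0=(\Lambda\Lambda'+I_N)\otimes I_T\ge I$. Under $P_1$ it is the same vector multiplied by $I+A$, where $A$ applies $\Delta^{-h}-I$ to series $i$ and is zero elsewhere. The matrix $A$ is strictly triangular, so $\tr A=0$ and $\det(I+A)=1$. Therefore
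\[
\mathrm{KL}(P_1\|P_0)=\tfrac12\tr(\Sigma_0^{-1}A\Sigma_0A')\le\tfrac12(1+|\lambda_i|^2)\|\Delta^{-h}-I\|_F^2\le CTh^2,
\]
which is at most $1/2$ for small $\epsilon$.

\emph{The term $(NT)^{-\beta/(2\beta+1)}$.} Put $\omega_0=(NT)^{-1/(2\beta+1)}$, $h=\epsilon\omega_0^\beta$ and
\[
s(\omega)=1+2h\log\max\{|1-e^{\mathrm i\omega}|,\omega_0\}.
\]
Let $P_2$ have the same loadings as $P_0$, all orders equal to $D/2+h$, $S_f=sI$ and $S_\xi=sI$. For large $T$ we have $1/2\le s\le2$. Since $\log x\le x^\beta/\beta$, we also have $|s(\omega)-s(0)|\le4\epsilon|\omega|^\beta$. So $P_2\in\cP$ for small $\epsilon$.

Apply $\Delta^{D/2+h}$ to all series. Under both models the result is the same linear function of $N+r$ independent Gaussian $T$-vectors. Their covariance matrix is $\Delta^h(\Delta^h)'$ under $P_0$ and $\Gamma(s)$ under $P_2$. Now $G+G'=\Gamma(-2\log|1-e^{\mathrm i\omega}|)$, and hence
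\[
\big\|\Delta^h(\Delta^h)'-\Gamma(1+2h\log|1-e^{\mathrm i\omega}|)\big\|\le Ch^2\log^2T .
\]
The symbol on the left differs from $s$ only where $|1-e^{\mathrm i\omega}|<\omega_0$, and the squared difference integrates to at most $Ch^2\omega_0$. Using $\|\Gamma(\chi)\|_F^2\le T(2\pi)^{-1}\int\chi^2$, we get
\[
\|\Delta^h(\Delta^h)'-\Gamma(s)\|_F^2\le CT(h^2\omega_0+h^4\log^4T).
\]
Both covariance matrices have eigenvalues in $[1/2,2]$. The divergence between the two Gaussian laws is therefore at most a constant times the left side. By independence and the data processing inequality,
\begin{equation}\label{KL}
\mathrm{KL}(P_0\|P_2)\le C(N+r)T(h^2\omega_0+h^4\log^4T).
\end{equation}
Here $NTh^2\omega_0=\epsilon^2$. Moreover $NTh^4=\epsilon^4(NT)^{(1-2\beta)/(2\beta+1)}$ is smaller than a negative power of $T$. So \eqref{KL} is at most $1/2$ for small $\epsilon$ and large $T$.
\end{proof}

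\begin{proof}[Proof of proposition \ref{p1}]
Repeat the last argument with $\omega_0=T^{-1/(2\beta+1)}$. In case 1, $y_i$ is a function of only $r+1$ of the independent vectors. In case 2, change only $d_i$ and the spectrum of $\xi_i$. In case 3, change only $d_1$ and the spectrum of the first factor. In each case \eqref{KL} holds with $N+r$ replaced by at most $r+1$.
\end{proof}

\end{document}
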